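# Collapsibility of Additive Quantile Regression Models with Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In additive mean regression with independent covariates, a component is the same whichever other covariates are included. We ask when this is true in additive quantile regression. We consider models that are additive at every quantile level, with independent covariates supported on compact intervals, continuously differentiable components, and conditional densities that are positive on the real line. Suppose that at least three covariates matter and that their effects do not oscillate in the extreme tails. We show that the components survive the omission of each covariate in exactly three cases: they do not depend on the level; at most one covariate is relevant at each level; or the response is conditionally Cauchy and each component satisfies a complex mean value property. If the response has a finite mean, the two extra conditions are unnecessary and only the first two cases occur. With no tail condition, we also determine which location-scale models remain additive, and which linear models remain linear, when one covariate is omitted.

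Key words: additive quantile regression, component selection, collapsibility, omitted covariate, Cauchy distribution, Radon transform.

## 1 Introduction

Let $Y$ be a response and $\mathbf X=(X^1,\ldots,X^p)$, $p\ge2$, a vector of covariates. The additive quantile regression model writes the conditional $\tau$th quantile of $Y$ as

$$Q(\tau|\mathbf x)=\mu(\tau)+\sum_{k=1}^p m_k(\tau,x^k). \tag{1.1}$$

Its estimation was studied by De Gooijer and Zerom (2003), Horowitz and Lee (2005) and Lee et al. (2010). Noh and Lee (2012) proposed a method for finding the nonzero components, motivated by the fact that the answer may change with $\tau$. In their simulation, $X^4$ affects only the scale and is irrelevant at the median. In their data, hip circumference is selected at $\tau=0.8$ but not at $\tau=0.5$.

One would like to read such findings as statements about the covariate concerned. However, in the same simulation with independent covariates, $X^4$ becomes relevant at the median if $X^2$ is not recorded (Section 4.1). We therefore ask which models (1.1) are *collapsible*, in the sense that omitting an independent covariate leaves the other components unchanged.

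Questions of this kind have been studied for other regression models. Gail et al. (1984) singled out linear and exponential mean regression. Hougaard (1986) and Wang and Louis (2003) found laws for an omitted term that preserve proportional hazards and logistic regression, respectively, with attenuated coefficients. For quantiles, Angrist et al. (2006) gave an omitted variable formula. Cox (2007) expressed the marginal coefficient as an average of conditional ones, a relation studied further by Vellaisamy (2009). These results describe how a quantile coefficient changes. To our knowledge, the models in which it does not change have not been determined, nor have those that keep their functional form.

Our main idea is to regard a linear quantile model as a family of random lines. If the model remains linear after an omission, all moments of the slopes satisfy polynomial identities. The second-order identity follows from the formula of Gouriéroux et al. (2000) for the second derivative of a quantile. Taken together, the identities are the range conditions of the Radon transform, and they lead to a necessary and sufficient condition. A maximum principle then reduces the nonparametric model (1.1) to this linear case.

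Section 2 formulates the problem and Section 3 states the results. Section 4 revisits the simulation of Noh and Lee and presents two exceptional families. The proofs are in the Appendix. Superscripts index covariates, $\mathbf x^{-k}$ is $\mathbf x$ without its $k$th entry, and $U$ is uniform on $(0,1)$ and independent of the covariates.

## 2 Description of the Problem

### 2.1 The full model

We assume that (1.1) holds for every $\tau\in(0,1)$, so that we may write $Y=Q(U|\mathbf X)$. The components are centered by $E\,m_k(\tau,X^k)=0$. The set of levels at which $X^k$ is relevant is

$$R_k=\{\tau\in(0,1): m_k(\tau,\cdot)\not\equiv0\}.$$

We call $X^k$ *active* if $R_k$ is not empty. An important special case, from which the simulation of Noh and Lee is drawn, is the location-scale model

$$Y=\sum_{k=1}^p f_k(X^k)+\Big\{\sum_{k=1}^p\sigma_k(X^k)\Big\}\varepsilon, \tag{2.1}$$

where $\varepsilon$ is independent of $\mathbf X$.

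### 2.2 The reduced model

Let $Q^{(k)}(\tau|\mathbf x^{-k})$ be the conditional quantile of $Y$ given $\mathbf X^{-k}$. The model is *collapsible over* $X^k$ if, for some function $\mu^{(k)}$,

$$Q^{(k)}(\tau|\mathbf x^{-k})=\mu^{(k)}(\tau)+\sum_{j\ne k}m_j(\tau,x^j)\quad\text{for all }\tau\text{ and }\mathbf x^{-k}. \tag{2.2}$$

It is *collapsible* if this holds for every $k$. The intercept is allowed to change because it plays no part in component selection.

Omitting $X^k$ mixes neighbouring levels inside $R_k$. For $j\neq k$, we say that $X^j$ *interferes with* $X^k$ if $m_j(\tau,\cdot)$ is not constant in $\tau$ on some interval contained in $R_k$.

## 3 Collapsibility Properties

We use the following assumptions.

(A1) The covariates are independent, and each has support $[0,1]$.

(A2) The functions $\mu$ and $m_k$ are continuously differentiable on $(0,1)$ and $(0,1)\times[0,1]$, respectively. For every $\mathbf x$, the function $Q(\cdot|\mathbf x)$ has a positive derivative and maps $(0,1)$ onto $\mathbb R$.

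(A3) Every finite linear combination of the functions $\tau\mapsto\partial m_k(\tau,x)/\partial x$, with $1\le k\le p$ and $x\in[0,1]$, is monotone near $\tau=0$ and monotone near $\tau=1$.

In (A3), constant functions count as monotone, and the neighbourhoods may depend on the combination. The assumption excludes endless oscillation of the covariate effects, but it does not restrict how heavy the tails are. It holds in (2.1) whatever the law of $\varepsilon$. We use it only in Theorem 3.2 and Corollary 3.3.

We first consider a variable $s$ that enters linearly, together with an arbitrary omitted component.

**Theorem 3.1** *Let $Z$ have support $[0,1]$, let $I$ be an open interval, and let*

$$Q(\tau|s,z)=\alpha(\tau)+s\beta(\tau)+m(\tau,z),\qquad s\in I,\ z\in[0,1].$$

*Suppose that $\alpha,\beta,m$ are continuously differentiable and $E\,m(\tau,Z)=0$. Suppose also that each $Q(\cdot|s,z)$ has a positive derivative and maps $(0,1)$ onto $\mathbb R$. Let $\tilde Q(\tau|s)$ be the $\tau$th quantile of $Q(U|s,Z)$. Then $\tilde Q(\tau|\cdot)$ is affine on $I$ for every $\tau$ if and only if one of the following holds.*

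*(i) The function $\beta$ is constant on every interval contained in $R=\{\tau:m(\tau,\cdot)\not\equiv0\}$.*

*(ii) The function $\beta$ maps $(0,1)$ onto $\mathbb R$ with a nonvanishing derivative, and for each $n\ge2$ there is a polynomial $P_n$ of degree at most $n-2$ such that*

$$E\{\alpha(\tau)+m(\tau,Z)\}^n-\alpha(\tau)^n=P_n(\beta(\tau))\,\beta'(\tau),\qquad 0<\tau<1. \tag{3.1}$$

*In both cases the slope of $\tilde Q(\tau|\cdot)$ is $\beta(\tau)$. In case (ii) its intercept is $\alpha(\tau)$.*

Under these conditions, a term that stays linear keeps its coefficient at every level. There is thus no counterpart of the attenuation found by Hougaard (1986) and Wang and Louis (2003). Our main theorem concerns the general model (1.1).

**Theorem 3.2** *Assume (A1) and (A2). Assume further either that $E|Y|<\infty$, or that (A3) holds and at least three covariates are active. Then the model is collapsible if and only if one of the following holds.*

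*(a) No component $m_k(\tau,\cdot)$ depends on $\tau$.*

*(b) At each level, at most one covariate is relevant.*

*(c) There are constants $f_0,\sigma_0$ and real functions $f_k,\sigma_k$ such that*

$$\mu(\tau)=f_0-\sigma_0\cot\pi\tau,\qquad m_k(\tau,x)=f_k(x)-\sigma_k(x)\cot\pi\tau,$$

*and, with $i=\sqrt{-1}$,*

$$E\{f_k(X^k)+i\sigma_k(X^k)\}^n=0\quad\text{for all }n\ge1\text{ and all }k. \tag{3.2}$$

In case (c), $Y$ is conditionally Cauchy with additive location and scale, so $E|Y|=\infty$. Both the location-scale form and the error law are conclusions of the theorem.

Condition (3.2) says that the law of $f_k(X^k)+i\sigma_k(X^k)$ averages every harmonic polynomial to its value at the origin. Its sufficiency reflects the known harmonicity of the Cauchy density in its complex parameter (McCullagh, 1996). The finite mean case follows from a comonotonicity argument of the kind used by Cheung (2010). The substantial part of the theorem is necessity without moment conditions.

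The following consequence concerns the situation that motivated Noh and Lee. It does not require three active covariates.

**Corollary 3.3** *Assume (A1), (A2), and either $E|Y|<\infty$ or (A3). If the set of relevant covariates differs between two levels, and contains at least two covariates at some level, then the model is not collapsible.*

One may ask only that the reduced model keep its form, possibly with different components. The next two results answer this question for location-scale and linear models, with no tail condition.

**Corollary 3.4** *In (2.1), assume (A1), that the $f_k$ and $\sigma_k$ are continuously differentiable, that $\sum_k\sigma_k(x^k)>0$ on $[0,1]^p$, and that $\varepsilon$ has a positive continuous density on $\mathbb R$. Let $X^k$ be active.*

*If at most one $\sigma_j$ with $j\ne k$ is nonconstant, then $Q^{(k)}$ is additive at every level. Otherwise, $Q^{(k)}$ is additive at every level if and only if $\varepsilon$ is Cauchy, with location $t_1$ and scale $t_2$ say, and*

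$$\zeta=f_k(X^k)+(t_1+it_2)\,\sigma_k(X^k)$$

*satisfies $E(\zeta-E\zeta)^n=0$ for all $n\ge1$. In this last case the model is collapsible over $X^k$.*

**Corollary 3.5** *Assume (A1) and (A2), and let $Q(\tau|\mathbf x)=\beta_0(\tau)+\sum_{j=1}^p\beta_j(\tau)x^j$. Then $Q^{(p)}(\tau|\cdot)$ is affine for every $\tau$ if and only if one of the following holds.*

*(i) The coefficients $\beta_1,\ldots,\beta_{p-1}$ are constant on every interval on which $\beta_p$ has no zero.*

*(ii) The law of $X^p$ is symmetric about $1/2$, and*

$$Q(\tau|\mathbf x)=\ell_0(\mathbf x^{-p})-\ell_1(\mathbf x^{-p})\cot\pi\tau+\frac{c\,(x^p-1/2)}{\sin\pi\tau} \tag{3.3}$$

*for a constant $c$ and affine functions $\ell_0$ and $\ell_1>|c|/2$.*

*In both cases the reduced model has slopes $\beta_1,\ldots,\beta_{p-1}$.*

## 4 Examples

### 4.1 The simulated model of Noh and Lee

Their model is (2.1) with standard normal errors. Its only nonzero scale component is $\sigma_4(x)=4.5(2x-1)^2$. Also, $f_2(x)=g(\sin2\pi x)$ with $g(v)=4v/(2-v)$. Take their design with independent uniform covariates, and omit $X^2$.

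The reduced model is still additive. Up to centering, the median component of $X^4$ is $M(\sigma_4(x))$, where $M(\sigma)$ is the median of $g(V)+\sigma\varepsilon$ and $V=\sin2\pi X^2$. The function $M$ is continuous and $M(0)=0$. The variable $V$ is symmetric, and $g(v)+g(-v)=8v^2/(4-v^2)>0$ for $v\neq0$. Hence, for $\sigma>0$,

$$P\{g(V)+\sigma\varepsilon\le0\}=\tfrac12E\big[\Phi\{-g(V)/\sigma\}+\Phi\{-g(-V)/\sigma\}\big]<\tfrac12 .$$

So $M(\sigma)>0$, and the component is nonconstant. A consistent selector at the median must therefore discard $X^4$ when $X^2$ is available and keep it when $X^2$ is not.

### 4.2 Two exceptional families

Let the covariates be independent and uniform, and let $\varepsilon$ be standard Cauchy. The model

$$Y=\sum_{k=1}^p\cos2\pi X^k+\Big\{p+1+\sum_{k=1}^p\sin2\pi X^k\Big\}\varepsilon$$

satisfies (3.2), because $f_k(x)+i\sigma_k(x)=e^{2\pi ix}$. Its components $\sin(\pi\tau-2\pi x)/\sin\pi\tau$ change shape with the level. Nevertheless, they are the same in the quantile regression on any subset of the covariates. More generally, $e^{2\pi ix}$ may be replaced by $h_k(e^{2\pi ix})$, where $h_k$ is holomorphic near the closed unit disc and $h_k(0)=0$, provided that the total scale is kept positive.

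An instance of (3.3) is

$$Y=(1+X^1)\,\varepsilon+(X^2-\tfrac12)\sqrt{1+\varepsilon^2}.$$

Its conditional laws are rescaled skew-Cauchy laws of Behboodian et al. (2006). Given $X^1$ alone, $Y$ is Cauchy with scale $1+X^1$. By Corollary 3.5, this model is collapsible over $X^2$ but not over $X^1$. Thus collapsibility over a single covariate allows models outside the list in Theorem 3.2.

## 5 Conclusion

Under the assumptions of Theorem 3.2, the collapsible additive quantile models are the location models, the models with at most one relevant covariate per level, and one Cauchy family. Outside this list, some component depends on which other covariates were recorded, even though the covariates are independent.

The classification leaves open two cases with infinite mean: exactly two active covariates, and tails that violate (A3). The compact range of the covariates is also a real restriction. For instance, an unbounded omitted term that is itself Cauchy preserves the components of (2.1) when $\varepsilon$ is Cauchy.

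## Appendix

Let $Z$ be the omitted covariate, $m$ its component, and $R$ the set of levels at which it is relevant. Let $x$ stand for the retained variables, so that $x=s$ in Theorem 3.1. Write

$$Q(\tau|x,z)=q(\tau|x)+m(\tau,z).$$

Let $F(\cdot|x,z)$ be the inverse of $Q(\cdot|x,z)$, and let $\tilde Q(\cdot|x)$ be the inverse of $\tilde F(\cdot|x)=EF(\cdot|x,Z)$. By the implicit function theorem, these functions are continuously differentiable, with a positive derivative in the first argument. By Dini's theorem, $Q$ and $\tilde Q$ diverge at the two ends of $(0,1)$ uniformly for $(x,z)$ in compact sets.

For fixed $x$, define

$$\varphi_z(\tau)=\varphi_{x,z}(\tau)=F(\tilde Q(\tau|x)|x,z),\qquad \varphi_-=\min_z\varphi_z,\qquad\varphi_+=\max_z\varphi_z,$$

$$\mathcal Tg(\tau)=E\{g(\varphi_Z(\tau))\,\varphi_Z'(\tau)\}.$$

We call $[\varphi_-(\tau),\varphi_+(\tau)]=\{\varphi_z(\tau):0\le z\le1\}$ the *window* at $\tau$. We also use the following fact, which is obtained by expanding in Chebyshev polynomials.

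(P) If a polynomial of degree at most $n$ is bounded by $1$ on $[-1,1]$, then the absolute values of its coefficients sum to at most $C_0^{\,n}$, where $C_0$ is an absolute constant.

The proofs rest on four lemmas.

**Lemma A.1**

*(a) We have $E\varphi_Z(\tau)=\tau$, and $\mathcal Tg(\tau)$ is the mean of $g$ under a probability measure whose support is the window. The maps $\varphi_\pm$ are increasing homeomorphisms of $(0,1)$.*

*(b) If $\tau\notin R$, the window is $\{\tau\}$. If $\tau\in R$, the window lies in $R$ and contains $\tau$ in its interior.*

*(c) We have $\partial\tilde Q/\partial x^j=\mathcal T(\partial q/\partial x^j)$.*

*(d) If $d=q(\cdot|x')-q(\cdot|x)$ is constant on every interval contained in $R$, then $\tilde Q(\cdot|x')-\tilde Q(\cdot|x)=d$.*

*Proof.* (a) The first identity is the definition of $\tilde Q$. Differentiating it shows that the positive weights $\varphi_Z'$ have mean one. Each $\varphi_z$ is an increasing homeomorphism. The remaining claims follow from continuity in $z$ and the fact that $Z$ has support $[0,1]$.

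(b) If $\varphi_z(\tau)$ is constant in $z$, it equals $\tau$. This happens exactly when $Q(\tau|x,z)$ is constant in $z$, that is, when $\tau\notin R$. Otherwise the mean $\tau$ lies strictly inside the window. Each $\varphi_z$ is a bijection that fixes all points outside $R$, so it maps $R$ into $R$.

(c) This is the formula of Cox (2007). Differentiate $EF(\tilde Q(\tau|x)|x,Z)=\tau$ and use

$$\frac{\partial F}{\partial x^j}=-\frac{\partial F}{\partial y}\,\frac{\partial q}{\partial x^j}(\varphi_z|x),\qquad \frac{\partial F}{\partial y}=\frac{\varphi_z'}{\partial\tilde Q/\partial\tau}.$$

(d) By (b), $d$ is constant on each window. Hence $Q(\varphi_{x,z}(\tau)|x',z)=\tilde Q(\tau|x)+d(\tau)$ for all $z$. Apply $F(\cdot|x',z)$ and average over $Z$. □

**Lemma A.2** *Let $A_1+sB_1$ and $A_2+sB_2$ have the same law for every $s\in[0,s_0]$, where $s_0>0$. Suppose that, for each $M$ and $l=1,2$, the variable $B_l$ is bounded on the event that $|A_l+sB_l|\le M$ for some $s\in[0,s_0]$. Then, for $n\ge1$,*

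$$E(B_1^n;A_1\in dy)-E(B_2^n;A_2\in dy)=D_n(y)\,dy,$$

*where $D_1=0$ and $D_n$ is a polynomial of degree at most $n-2$.*

*Proof.* Let $\psi'$ be smooth with compact support. The boundedness condition allows us to differentiate $E\psi(A_1+sB_1)=E\psi(A_2+sB_2)$ $n$ times at $s=0$. The locally finite signed measure in the statement therefore annihilates $\psi^{(n)}$. Since $\psi'$ is an arbitrary test function, the $(n-1)$th distributional derivative of this measure is zero. □

The next lemma combines the range conditions of Helgason (1965) and Ludwig (1966) with the local support argument of Strichartz (1982).

**Lemma A.3** *For $y\in\mathbb R$, let $\omega_y$ be a finite positive measure with support $[h_-(y),h_+(y)]$, where $h_\pm$ are continuous. Suppose that, for every $n\ge0$, the $n$th moment $\nu_n(y)$ is a polynomial of degree at most $n$. Then $h_+$ is convex and $h_-$ is concave.*

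*Proof.* On $[-1,1]$ we have $|\nu_n|\le C^{n+1}$. By (P), the series of homogeneous polynomials

$$\Omega(\xi,\eta)=\sum_{n\ge0}\frac{(-i)^n}{n!}\,\xi^n\nu_n(\eta/\xi)$$

defines an entire function of exponential type on $\mathbb C^2$. For real $\xi$ and $y$, we have $\Omega(\xi,\xi y)=\int e^{-i\xi t}d\omega_y(t)$. So $\Omega$ is bounded on $\mathbb R^2$ by the constant $\nu_0$.

An entire function of exponential type that is bounded on $\mathbb R^2$ is the Fourier transform of a compactly supported distribution. This is the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1) together with the Phragmén–Lindelöf principle. Call this distribution $\Lambda$, with variables $(r_0,r_1)$. Comparing Fourier transforms gives

$$\langle\Lambda,\psi(r_0+r_1y)\rangle=\int\psi\,d\omega_y\qquad\text{for all }\psi\in C^\infty(\mathbb R).$$

Thus $h_+\le H$, where $H(y)=\max\{r_0+r_1y:(r_0,r_1)\in\operatorname{supp}\Lambda\}$ is convex.

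For the reverse inequality, fix $y_0$ and $t_0>h_+(y_0)$. Let $\chi$ be smooth and vanish on $(-\infty,t_0]$, and let $\psi$ be the $n$-fold primitive of $\chi$ that also vanishes there. By continuity of $h_+$, we have $\int\psi\,d\omega_y=0$ for $y$ near $y_0$. Differentiating $n$ times in $y$ gives

$$\langle\Lambda,r_1^n\chi(r_0+r_1y_0)\rangle=0,\qquad n\geq0.$$

By polynomial approximation of smooth functions and their derivatives, $\Lambda$ vanishes on the half-plane $r_0+r_1y_0>t_0$. Hence $H=h_+$. The argument for $h_-$ is symmetric. □

**Lemma A.4** *Condition (ii) of Theorem 3.1 is preserved when an affine function of $\beta$ is added to $\alpha$. Suppose that it holds with $\beta'>0$ and $m\not\equiv0$, and put $c_n(\tau)=E\,m(\tau,Z)^n$.*

*(a) We have $c_2=\kappa\beta'$ for a constant $\kappa>0$. The function $\alpha+c_3/(3c_2)$ is affine in $\beta$. The function $c_4/c_2-\frac23(c_3/c_2)^2$ is a polynomial in $\beta$ of degree at most two.*

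*(b) If $c_2=V(\beta)$ for a polynomial $V$ of degree at most two, then $V$ has roots $t_1\pm it_2$ with $t_2>0$, and $\beta(\tau)=t_1-t_2\cot\pi\tau$.*

*(c) If $m(\tau,z)=W(z)+S(z)\beta(\tau)$, then (b) applies and $\alpha$ is affine in $\beta$. Moreover, $E\{W(Z)+(t_1+it_2)S(Z)\}^n=0$ for all $n\ge1$.*

*Proof.* The first assertion follows from the binomial theorem, since the left side of (3.1) vanishes for $n=0,1$.

(a) The case $n=2$ gives $c_2=P_2\beta'$. Divide the cases $n=3$ and $n=4$ by this identity. The left sides become $3\alpha+c_3/c_2$ and

$$6\alpha^2+4\alpha\frac{c_3}{c_2}+\frac{c_4}{c_2}=6\Big(\alpha+\frac{c_3}{3c_2}\Big)^2+\frac{c_4}{c_2}-\frac23\Big(\frac{c_3}{c_2}\Big)^2 .$$

These are polynomials in $\beta$ of degrees at most one and two, respectively.

(b) The variable $\beta(U)$ has density $\kappa/V$ on $\mathbb R$. So $V$ is positive and has degree two, and the density is Cauchy.

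(c) Each $c_n$ is now a polynomial of degree at most $n$ in $t=\beta$, and $c_2=V$. By (a), $V^2$ divides $c_4V-\frac23c_3^2$, so $V$ divides $c_3^2$. The roots of $V$ are simple, so $V$ divides $c_3$. Hence $\alpha$ is affine in $\beta$, and we may replace it by zero. Then (3.1) reads $c_n=P_nV/\kappa$ for $n\geq2$, and $c_1=0$ by centering. Evaluate these polynomials at $t_1+it_2$. □

### Proof of Theorem 3.1

By Lemma A.4, we may move the origin of $s$ to any point of $I$, so assume that $0\in I$. We may also replace $(s,\beta)$ by $(-s,-\beta)$. Put $A=\alpha(U)+m(U,Z)$ and $B=\beta(U)$.

We first prove necessity. Let $\tilde Q(\tau|s)=a(\tau)+sb(\tau)$, and take the windows and $\mathcal T$ at $s=0$. The functions $a$ and $b$ are continuously differentiable, $a'>0$, and $b=\mathcal T\beta$ by Lemma A.1(c).

*Step 1: moment identities at $s=0$.* For $s$ in a compact subset of $I$, a bound on $|Q(U|s,Z)|$ or $|\tilde Q(U|s)|$ confines $U$ to a compact subset of $(0,1)$. So Lemma A.2 applies to $(A,B)$ and $(a(U),b(U))$. Given $Z=z$, the density of $A$ at $a(\tau)$ is $\varphi_z'(\tau)/a'(\tau)$. Therefore

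$$\frac{\mathcal T(\beta^n)(\tau)-b(\tau)^n}{a'(\tau)}=D_n(a(\tau)),\qquad n\ge2. \tag{A.1}$$

For $n=2$ the numerator is a variance and $D_2$ is a constant. If $D_2=0$, then $\beta$ is constant on each window, which gives (i) and $b=\beta$. From now on let $D_2>0$. Then no window is a single point, so $R=(0,1)$.

*Step 2: monotonicity of $\beta$.* For $y=a(\tau)$, let $h_-(y)$ and $h_+(y)$ be the minimum and maximum of $\beta$ on the window at $\tau$. Let $\omega_y$ have density

$$t\mapsto\big[\mathcal T\{(\beta-t)_+\}(\tau)-(b(\tau)-t)_+\big]/a'(\tau).$$

By Jensen's inequality, this density is positive on $(h_-(y),h_+(y))$ and zero elsewhere. By (A.1), its $n$th moment is $D_{n+2}(y)/\{(n+1)(n+2)\}$. Lemma A.3 shows that $h_+$ is convex and $h_-$ is concave.

Both ends of the window increase continuously with $\tau$. If the maximum of $\beta$ is attained to the left of $\varphi_+(\tau)$, the maximizer also belongs to the windows at slightly smaller levels. Consequently,

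$$h_+\text{ strictly increasing near }a(\tau)\ \Longrightarrow\ h_+(a(\tau))=\beta(\varphi_+(\tau)). \tag{A.2}$$

The same argument with slightly larger levels gives

$$h_-\text{ strictly increasing near }a(\tau)\ \Longrightarrow\ h_-(a(\tau))=\beta(\varphi_-(\tau)). \tag{A.3}$$

We have $D_2a'\le\mathcal T(\beta^2)$, and $a'$ is not integrable near $1$. So $\beta$ is unbounded near $1$. After a change of sign, assume that it is unbounded above there. The convex function $h_+$ is then strictly increasing for large $y$ and tends to infinity. By (A.2), $\beta(\tau)\to\infty$ as $\tau\to1$, and hence $h_-(y)\to\infty$ as $y\to\infty$.

A concave function with this limit is strictly increasing and maps $\mathbb R$ onto $\mathbb R$. By (A.3), $\beta$ is strictly increasing and maps $(0,1)$ onto $\mathbb R$.

*Step 3: continuation to all $s>0$.* Since $\beta(\varphi_-)\le b\le\beta(\varphi_+)$, the function $b$ has the same limits as $\beta$ at both ends. Outside a compact set of levels, $\alpha+m(\cdot,z)$, $\beta$, $a$ and $b$ therefore all have the same sign, for every $z$.

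It follows that $|B|/|A+sB-w|$ is bounded for each $s>0$ and each nonreal $w$. Expansion in a geometric series shows that $s\mapsto E(A+sB-w)^{-1}$ is real analytic on $(0,\infty)$. The same holds for $E\{a(U)+sb(U)-w\}^{-1}$. The two Stieltjes transforms agree for small $s$, and so for all $s>0$. Thus

$$A+sB\ \overset d=\ a(U)+sb(U)\qquad\text{for all }s>0. \tag{A.4}$$

The left side has a continuous density, because $\alpha+m(\cdot,z)+s\beta$ has a positive derivative and is onto. If $a'+sb'$ vanished at some level, then a level interval of length $\eta$ around it would be mapped into an interval of length $o(\eta)$. This is incompatible with a locally bounded density. So $a'+sb'\ne0$ for all $s>0$, and hence $b'\ge0$.

Divide (A.4) by $s$ and let $s\to\infty$. The continuous nondecreasing functions $b$ and $\beta$ are then quantile functions of the same law, so $b=\beta$.

*Step 4: moment identities at $s=\infty$.* By (A.4), $B+\lambda A$ and $B+\lambda a(U)$ have the same law for $\lambda\in[0,1]$. The common signs in Step 3 give the boundedness required by Lemma A.2. Changing variables by $t=\beta(\tau)$, we obtain

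$$E\{\alpha(\tau)+m(\tau,Z)\}^n-a(\tau)^n=P_n(\beta(\tau))\beta'(\tau),$$

with $P_1=0$ and $\deg P_n\le n-2$. The case $n=1$ gives $a=\alpha$. The case $n=2$ gives $\beta'\ne0$, because $R=(0,1)$. This proves (ii).

*Sufficiency.* Case (i) follows from Lemma A.1(d). In case (ii), we may assume that $\beta'>0$ and $m\not\equiv0$. Then $P_2>0$ and $R=(0,1)$.

By (3.1), $|P_n|\le C^n$ on $[-1,1]$. By (P), $|P_n(t)|\le\{C'(1+|t|)\}^n$ on $\mathbb R$. Take $n$th roots in (3.1) and let $n\to\infty$ through even values. Since $|\alpha(\tau)|<\max_z|\alpha(\tau)+m(\tau,z)|$, we get

$$\max_z|\alpha(\tau)+m(\tau,z)|\le C'(1+|\beta(\tau)|).$$

At extreme levels, $A$, $\alpha(U)$ and $B$ have the same sign. For nonreal $w$, the function

$$\lambda\mapsto E(B+\lambda A-w)^{-1}-E\{B+\lambda\alpha(U)-w\}^{-1}$$

is therefore real analytic on $[0,\infty)$. Its Taylor coefficients at zero vanish for $n=0,1$. For $n\ge2$ they equal

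$$(-1)^n\int_{\mathbb R} P_n(t)(t-w)^{-n-1}dt.$$

These integrals are zero, as we see by closing the contour in the half-plane that does not contain $w$. Hence $\tilde Q(\cdot|s)=\alpha+s\beta$ for all positive $s\in I$. The origin was an arbitrary point of $I$, so the identity holds throughout $I$. □

### Proof of Theorem 3.2 and Corollary 3.3

In cases (a) and (b) there is no interference, so Lemma A.1(d) gives collapsibility. For (c), the Cauchy law with location $f$ and scale $\sigma$ has characteristic function $\exp\{i\xi(f+i\sigma)\}$ for $\xi>0$. By (3.2),

$$E\exp[i\xi\{f_k(X^k)+i\sigma_k(X^k)\}]=1.$$

Averaging over $X^k$ therefore deletes $m_k$ and changes nothing else.

For the converse, suppose that the model is collapsible.

*Step 1: without interference, (a) or (b) holds.* Suppose that (b) fails, and let $J$ be a maximal interval in $R_j\cap R_k$ for some $j\neq k$. Both $m_j$ and $m_k$ are nonzero and constant in $\tau$ on $J$. By continuity, an endpoint of $J$ inside $(0,1)$ would belong to the open set $R_j\cap R_k$. So $J=(0,1)$, and the absence of interference gives (a).

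*Step 2: if $E|Y|<\infty$, there is no interference.* Omit $Z=X^k$, and let $x$ and $x'$ differ only in coordinate $j$. Put $d=m_j(\cdot,x'^j)-m_j(\cdot,x^j)$. By Fubini's theorem, $d$ is integrable for a dense set of pairs $(x^j,x'^j)$. Fix such a pair.

Let $Y_1=Q(U|x,Z)$ and $Y_2=Q(U|x',Z)$. By collapsibility,

$$Y_2-Y_1=d(U)=\tilde Q(U|x')-\tilde Q(U|x).$$

Computing $E\{d(U)-c\}_+$ from each of the two expressions gives, for every real $c$,

$$\int P(Y_1\le y,\ Y_2>y+c)\,dy=\int\{\tilde F(y|x)-\tilde F(y+c|x')\}_+\,dy<\infty .$$

The left integrand is at least the right one, and both are continuous. So they are equal.

Taking $y=\tilde Q(\tau|x)$ and $c=d(\tau)$ gives $E\{\varphi_{x,Z}(\tau)-\varphi_{x',Z}(\tau)\}_+=0$. Both terms have mean $\tau$, so $\varphi_{x,z}(\tau)=\varphi_{x',z}(\tau)$ for all $z$. It follows that $d(\varphi_{x,z}(\tau))=d(\tau)$, and so $d$ is locally constant on $R_k$. By continuity this holds for all pairs. Averaging over $x^j$ shows that $X^j$ does not interfere with $X^k$.

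It remains to treat the case in which (A3) holds and some interference occurs.

*Step 3: a maximum principle.* Omit $Z=X^k$ and fix $x$. Write $\dot m_j=\partial m_j/\partial x^j$. Let $v$ be a linear combination of the functions $\dot m_j(\cdot,x^j)$, $j\ne k$, and let $G$ be a primitive of $v$. Collapsibility and Lemma A.1(c) give $\mathcal Tv=v$. Hence

$$N_x(v)=E\,G(\varphi_Z(\tau))-G(\tau) \tag{A.5}$$

does not depend on $\tau$. It is linear in $v$. We claim that

$$N_x(v)=0\ \Longrightarrow\ v\text{ is constant on every interval contained in }R_k. \tag{A.6}$$

Let $N_x(v)=0$, and let $(\tau_1,\tau_2)$ be a maximal interval in $R_k$. If $\tau_1=0$, then (A3) makes $G$ convex or concave on the windows at all small $\tau$. Equality in Jensen's inequality makes $G$ affine on these windows, so $G$ is affine near $0$. The same applies if $\tau_2=1$. In all cases, $G$ extends continuously to $[\tau_1,\tau_2]$.

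Subtract an affine function so that $G$ vanishes at both endpoints. This does not change (A.5). If the maximum of $G$ on this interval were positive, let $\tau$ be its largest maximizer. Then $G(\varphi_Z(\tau))\le G(\tau)$, with strict inequality on the event $\varphi_Z(\tau)>\tau$. This event has positive probability, which contradicts $N_x(v)=0$. A negative minimum is excluded in the same way, and (A.6) follows.

*Step 4: interference forces heavy tails.* Let $X^j$ interfere with $X^k$. For some $x$, the function $v=\dot m_j(\cdot,x^j)$ is nonconstant on an interval in $R_k$. By (A.6), $N_x(v)\ne0$. Define

$$\Gamma(\tau,x)=E\int_\tau^{\varphi_{x,Z}(\tau)}\{\tilde Q(\tau|x)-Q(t|x,Z)\}\,dt .$$

The integrand vanishes at the upper limit, and $E\varphi_Z(\tau)=\tau$. Thus $\partial\Gamma/\partial x^j=-N_x(\dot m_j(\cdot,x^j))$, which is continuous in $x$ and free of $\tau$. For a suitable $x'$, the difference $\Gamma(\tau,x')-\Gamma(\tau,x)$ is therefore a nonzero constant.

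The quantile $\tilde Q(\tau|x)$ lies between the minimum and maximum of $Q(\tau|x,\cdot)$. Also, $E|\varphi_Z(\tau)-\tau|\le2\min(\tau,1-\tau)$. Hence, for every $x$,

$$0\le\Gamma(\tau,x)\le4\min(\tau,1-\tau)\max_z|m_k(\tau,z)|.$$

It follows that, for some $c>0$,

$$\max_z|m_k(\tau,z)|\ge\frac{c}{\min(\tau,1-\tau)},\qquad0<\tau<1. \tag{A.7}$$

Since $N_x(v)\ne0$, the function $v$ is not constant near $0$. It is monotone there, so it has no zeros close to $0$. Thus $R_j$ contains an interval $(0,\eta)$. By (A.7), $X^k$ then interferes with $X^j$, and so (A.7) holds for $m_j$ as well.

Let $X^l$ be any other active covariate. If $m_l$ depends on $\tau$, then $X^l$ interferes with $X^k$, because $R_k=(0,1)$. If it does not, then $R_l=(0,1)$ and $X^k$ interferes with $X^l$. In either case (A.7) holds for $m_l$.

So every active covariate is relevant at every level, and its component depends on $\tau$. Together with Steps 1 and 2, this proves Corollary 3.3.

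*Step 5: a common profile.* Now suppose that at least three covariates are active. Choose an active $X^l$ and a value $x^l$ for which $\beta=\dot m_l(\cdot,x^l)$ is nonconstant. Let $X^j$ be another active covariate, and omit a third one.

For any $x^j$, put $v=\dot m_j(\cdot,x^j)$. By (A.6), $N_x(\beta)\ne0$ and $v-\{N_x(v)/N_x(\beta)\}\beta$ is constant. So every $\dot m_j(\cdot,x^j)$ lies in the span of $1$ and $\beta$. Exchanging the roles of $j$ and $l$ gives the same conclusion for $\dot m_l$. After integrating and centering,

$$m_j(\tau,x)=W_j(x)+S_j(x)\beta(\tau)\qquad\text{for all }j.$$

For active $X^j$, the function $S_j$ is continuous and nonconstant. In particular, $\beta$ is continuously differentiable.

Finally, omit any active $X^k$. Vary another active $x^j$, keep the remaining covariates fixed, and subtract the shift $W_j(x^j)$. We obtain the model of Theorem 3.1 with

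$$s=S_j(x^j),\qquad \alpha=\mu+\sum_{l\ne j,k}m_l(\cdot,x^l),\qquad m=m_k.$$

By (2.2), the reduced quantile is affine in $s$. Case (i) is impossible, because $R_k=(0,1)$ and $\beta$ is nonconstant. So (ii) holds, and we may take $\beta$ to be increasing. By Lemma A.4(c), $\beta(\tau)=t_1-t_2\cot\pi\tau$, and $\alpha$, and hence $\mu$, is affine in $\beta$. The same lemma gives (3.2) with $f_k=W_k+t_1S_k$ and $\sigma_k=t_2S_k$. This is case (c). □

### Proof of Corollary 3.4

Let $W$ and $S$ be the centered versions of $f_k(X^k)$ and $\sigma_k(X^k)$. Let $H(\tau,s)$ be the $\tau$th quantile of $W+(s+S)\varepsilon$. Then

$$Q^{(k)}(\tau|\mathbf x^{-k})=Ef_k(X^k)+\sum_{j\ne k}f_j(x^j)+H\Big(\tau,\ E\sigma_k(X^k)+\sum_{j\ne k}\sigma_j(x^j)\Big).$$

This is additive if at most one retained $\sigma_j$ is nonconstant.

If two of them are nonconstant, additivity makes the mixed differences of $(s,s')\mapsto H(\tau,s+s')$ vanish on a rectangle that does not depend on $\tau$. Differentiating in $s$ shows that $H(\tau,\cdot)$ is affine on a fixed interval.

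Apply Theorem 3.1 with $\alpha=0$ and with $\beta$ the quantile function of $\varepsilon$. Case (i) fails, because $\beta$ is strictly increasing and $R_k$ is open and nonempty. Lemma A.4(c) gives the stated conditions. Their sufficiency follows from the characteristic function calculation in the preceding proof. □

### Proof of Corollary 3.5

Suppose that the reduced model is linear and that (i) fails for $\beta_j$. Fix the other retained covariates. Apply Theorem 3.1 with $s=x^j$, $\beta=\beta_j$ and $m=\beta_p(\tau)Z_0$, where $Z_0=X^p-EX^p$. Its condition (ii) holds, and we may take $\beta$ to be increasing.

Put $z_n=EZ_0^n$. By Lemma A.4(a),

$$\beta_p^2\,\Big\{\frac{z_4}{z_2}-\frac23\frac{z_3^2}{z_2^2}\Big\}$$

is a polynomial in $\beta$ of degree at most two. Boman (2021) uses moment conditions in a similar way to obtain a quadratic. The factor in braces is positive by the Cauchy–Schwarz inequality. Lemma A.4(b) now gives

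$$\beta(\tau)=t_1-t_2\cot\pi\tau,\qquad\beta_p(\tau)=c/\sin\pi\tau,\qquad c\neq0.$$

By Lemma A.4(a), $\alpha$ equals $-\theta\beta_p$ plus an affine function of $\beta$, where $\theta=z_3/(3z_2)$. Remove the affine part. Then (3.1) says that

$$\{E(Z_0-\theta)^n-(-\theta)^n\}\,(1+t^2)^{(n-2)/2}$$

is a polynomial in $t=\cot\pi\tau$. The first factor must therefore vanish for every odd $n$.

Thus the compactly supported signed measure $\operatorname{law}(Z_0-\theta)-\delta_{-\theta}$ is symmetric. Its only negative atom is at $-\theta$, so $\theta=0$ and $Z_0$ is symmetric. By (A1), $EX^p=1/2$. The function $\alpha$ is affine in $\cot\pi\tau$ for every choice of the fixed covariates, which gives (3.3). The inequality $\ell_1>|c|/2$ follows from (A2).

Conversely, (i) is sufficient by Lemma A.1(d). For (ii), write $\ell_0-y=\rho\cos\phi$ and $\ell_1=\rho\sin\phi$, with $\rho>0$ and $0<\phi<\pi$. Inverting (3.3) gives

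$$F(y|\mathbf x)=\frac\phi\pi-\frac1\pi\arcsin\frac{c\,(x^p-1/2)}{\rho}.$$

The second term averages to zero by the symmetry of $X^p$. The first is the Cauchy distribution function with quantiles $\ell_0-\ell_1\cot\pi\tau$. □
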